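# Recovering causal structures from low-order rank constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Gaussian model, a conditional independence of order k is a vanishing minor of size k+1 of the covariance matrix, and one of a very special shape. We ask what can be learned about a causal structure from *all* minors up to that size. For k = 1 these are the covariances and the classical tetrads. For every fixed k we give a polynomial-time algorithm which decides whether some DAG has exactly the given vanishing minors, and which finds the edges occurring in such DAGs. We also characterize when two DAGs have the same vanishing minors up to a given size. The additional minors can be very informative: tetrads identify some DAGs for which conditional independences of linear order leave quadratically many edges undecided.

## 1 Introduction

Constraint-based methods infer a causal structure, modeled as a directed acyclic graph (DAG), from equations which the observed distribution satisfies. The usual equations are conditional independences (CIs). With few observations only CIs with small conditioning sets can be tested reliably, so it matters how much these reveal.

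Wienöbst [19] answered this question for the CIs up to any fixed order k. His algorithm computes the *representation*, the union of all DAGs with exactly these CIs. The solution rests on a structural fact: the edge maximal DAGs among them form a single Markov equivalence class.

In a linear Gaussian model with covariance matrix Σ, the CI (a ⊥ b | Z) states that the minor with rows Z ∪ {a} and columns Z ∪ {b} vanishes. A DAG can force other minors of the same size to vanish as well. Consider

u₁ → x, u₂ → x, x → y, z → x, z → y. (1)

Adding the edge u₁ → y changes no CI of order at most one. But it destroys the tetrad equation σ(u₁,x)σ(u₂,y) = σ(u₁,y)σ(u₂,x), which is a 2 × 2 determinant just like a CI of order one. So the CIs of low order do not exhaust the information in the small minors, even when all variables are observed. What is the representation if all of these minors are used, and can it still be computed?

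### 1.1 Main results

Call a DAG *faithful* to a list of minors of size at most k+1 if its nonvanishing minors of these sizes are exactly the listed ones.

1. For fixed k, one can decide in polynomial time whether a faithful DAG exists, construct one, and compute the representation (Theorem 5.2). The algorithm greedily deletes nodes and then makes one containment test per edge.
2. The same procedure finds the ancestral relations shared by all faithful DAGs (Theorem 5.3). If hidden variables are needed, it finds a smallest set of nodes to which they can be confined (Corollary 5.2).
3. Two DAGs are faithful to the same list iff they are connected by O(n³) elementary operations (Theorem 5.4). Hence the faithful DAGs can be enumerated with polynomial delay.
4. The structural fact behind [19] fails for every k ≥ 1. The edge maximal faithful DAGs can have exponentially many skeletons (Theorem 6.1).
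5. If every non-source has two private parents, the representation depends only on the numbers of disjoint *directed* paths, however strong the confounding is (Theorem 6.2). Tetrads can thus single out one DAG among 2^{Ω(n²)} which agree on all CIs of order up to (n−1)/5.
6. If k is part of the input, comparing two DAGs is coNP-complete (Theorem 6.3). For CIs the same task takes polynomial time.

### 1.2 Structure of the paper

Sections 2 and 3 contain the definitions and the related work. Section 4 introduces removable nodes and twins, on which the algorithm in Section 5 is built. Section 6 compares minors with CIs, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Graphical background

Let D be a DAG on a set V of n nodes. We write pa(v) for the parents of v. The set An(S) consists of S and all ancestors of nodes in S, and X is *ancestral* if An(X) = X. A *source* has no parents and a *sink* has no children. D[X] is the subgraph induced by X. We abbreviate A ∪ {v} and A \ {v} by A+v and A−v.

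A set Z d-separates a and b iff it separates them in the moral graph of D[An(Z+a+b)], which arises by joining all nodes with a common child and dropping the directions [9].

### 2.2 Linear models

The linear model of D is X_v = ∑_{p∈pa(v)} λ_{pv} X_p + ε_v, with independent noise terms of variance ω_v. We regard the entries of its covariance matrix Σ as polynomials in the λ's and ω's. A minor *vanishes* if it is the zero polynomial. The minor det Σ_{Z+a,Z+b} vanishes iff Z d-separates a and b [16].

A *trek* is a pair of directed paths, possibly of length zero, which start in the same node, its *top*. We call them the left and the right path. For |A| = |B|, a *trek system* for (A,B) consists of |A| treks whose left paths are pairwise disjoint and end in A, and whose right paths are pairwise disjoint and end in B.

**Theorem 2.1** ([16]). *For |A| = |B| the following are equivalent.*

1. *det Σ_{A,B} does not vanish.*
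2. *There is a trek system for (A,B).*
3. *There are no sets C, C′ with |C| + |C′| < |A| such that every trek from A to B meets C on its left path or C′ on its right path.*

### 2.3 Definitions for sets of minors

A *minor system* of order k on V is a set N of pairs (A,B) of subsets of V with |A| = |B| ≤ k+1, which is symmetric and contains (∅,∅). Its restriction to the subsets of X is N_X. By convention, a statement "(A+p, B) ∈ N" is false if p ∈ A, since it describes a matrix with a repeated row. The same holds for columns.

The nonvanishing minors of D of size at most k+1 form the system N^k(D). The DAG D is *faithful* to N if N^k(D) = N, and N is *DAG-representable* if such a DAG exists. The following definition transfers the central notion of [19].

**Definition 2.1.** The *representation* of a DAG-representable system N is the graph which contains a → b iff some DAG faithful to N does.

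Since the minors include the CIs, this is a subgraph of the representation of the CIs of order at most k.

## 3 Previous work

### 3.1 Independences of low order

For marginal independences, Pearl and Wermuth [12] and Textor et al. [17] allow the edge a → b iff every node dependent on a is dependent on b. Wienöbst [19] proved this rule correct and solved the case of general k; see also Wienöbst and Liśkiewicz [20]. Kocaoglu [8] characterized when two DAGs have the same CIs up to order k. For k = 0 our problem is the one of [12, 17]. For k ≥ 1 none of these works uses the additional minors.

### 3.2 Rank constraints

Vanishing tetrads guided the heuristic model search of Glymour et al. [7]. The tetrads of a *given* DAG were characterized by Spirtes et al. [14], and all its minors by Sullivant et al. [16]. Learning algorithms based on rank constraints, such as [4, 13], aim at hidden variables and assume graphical conditions like the presence of pure children. Equivalence under ranks of directed paths, without a bound on the size, was studied by Ardila and Ruiz [1] and by Dai et al. [3]. We know of no earlier solution of the recognition, representation or equivalence problem for covariance minors of bounded size in arbitrary DAGs.

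### 3.3 Related techniques

Repeatedly deleting a possible sink is the idea of Dor and Tarsi [5], and it underlies recursive structure learning [11]. Our relation ≼ and our twins adapt the matroid notions of freer elements and clones [6]. Theorem 5.1 follows the pattern of Stong's theorem on the cores of finite spaces [15].

## 4 Removable nodes and twins

### 4.1 Motivation and definition

Our starting point is that attaching a sink to a DAG never makes a large minor relevant for a small one. The small minors of the new DAG are determined by the small minors of the old one, in the following way.

**Definition 4.1.** Let N be a minor system of order k and v ∈ X ⊆ V. A set P ⊆ X−v is *valid* for v in X if the following holds for all A, B ⊆ X−v.

- **(E1)** If |A|+1 = |B| ≤ k+1, then (A+v, B) ∈ N iff (A+p, B) ∈ N for some p ∈ P.
- **(E2)** If |A| = |B| ≤ k, then (A+v, B+v) ∈ N iff (A,B) ∈ N or (A+p, B+q) ∈ N for some p, q ∈ P.

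The node v is *removable* in X if it has a valid set.

**Lemma 4.1.** *Let v be a sink of a DAG D on X. Then D is faithful to N_X iff D−v is faithful to N_{X−v} and pa(v) is valid for v in X.*

*Proof.* The covariance matrix of D−v is a submatrix of that of D. Moreover, (E1), (E2) and symmetry determine N_X from N_{X−v} and P. So it suffices to show that P = pa(v) is valid with respect to N^k(D).

Write λ_p for λ_{pv}. The variables λ_p and ω_v do not occur in the covariances on X−v. Placing the added row last, we have

det Σ_{A+v,B} = ∑_p λ_p det Σ_{A+p,B},

which gives (E1). Similarly,

det Σ_{A+v,B+v} = ω_v det Σ_{A,B} + ∑_{p,q} λ_p λ_q m_{pq},

where m_{pq} is the determinant of Σ_{A,B} bordered by row p and column q. If det Σ_{A,B} ≠ 0, this polynomial is nonzero. Otherwise m_{pq} = −Σ_{p,B} adj(Σ_{A,B}) Σ_{A,q}. The adjugate of a singular matrix has rank at most one, so m_{pq} = α_p β_q for rational functions α_p, β_q of the parameters of D−v. The sum then equals (∑ λ_p α_p)(∑ λ_q β_q), which is nonzero iff some m_{pq} is nonzero. This gives (E2). □

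Applying the lemma along a topological order yields a fact which we use throughout.

**Corollary 4.1.** *Let X be ancestral in a faithful DAG D. Then D[X] is faithful to N_X. If we replace D[X] by any DAG faithful to N_X and keep the parent sets of the nodes outside X, the result is faithful.*

To find valid sets without a search, we compare nodes.

**Definition 4.2.** For distinct p, v ∈ X we write p ≼_X v if

(A+p, B) ∈ N implies (A+v, B) ∈ N

for all A ⊆ X−p−v and B ⊆ X. The nodes p and v are *twins* in X if p ≼_X v and v ≼_X p. We put P_X(v) = {p : p ≼_X v}.

For k = 0 this is the containment test of Pearl and Wermuth. By symmetry, p can also be replaced by v among the columns. Note that p ≼_X v implies p ≼_Y v whenever p, v ∈ Y ⊆ X.

### 4.2 Properties of removable nodes and twins

The lemmas of this subsection hold for every minor system, representable or not.

**Lemma 4.2.** *If P is valid for v in X, then P ⊆ P_X(v), and every set between P and P_X(v) is valid. In particular, v is removable iff P_X(v) is valid.*

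*Proof.* Let p ∈ P and (A+p, B) ∈ N with v ∉ A. If v ∉ B, then (A+v, B) ∈ N by (E1). If B = B′+v, then (E1) for columns gives (A+p, B′+q) ∈ N for some q ∈ P, and (E2) gives (A+v, B) ∈ N. Thus p ≼_X v.

Enlarging P preserves the "only if" parts of (E1) and (E2). The "if" parts are preserved because a node of P_X(v) can be replaced by v, first among the rows and then among the columns. □

**Lemma 4.3.** *(a) If p ≼_X c ≼_X b for distinct nodes p, c, b, then p ≼_X b. (b) The transposition of two twins in X is an automorphism of N_X.*

*Proof.* (a) Let (A+p, B) ∈ N with b ∉ A. If c ∉ A, replace row p by c and then c by b. If c ∈ A, replace row c by b and then p by c. Both times we arrive at (A+b, B) ∈ N.

(b) Applying the transposition to the row set preserves membership in N, since a row set with both twins or neither is unchanged. The same is true for the column set. □

The next lemma is the reason why greedy deletion works: two removable nodes can obstruct each other only if they are interchangeable.

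**Lemma 4.4.** *Let v and y be removable in X, with valid sets P and Q, and suppose that y ≼_X v fails. Then y ∉ P and P is valid for v in X−y. Moreover, the set*

*Q′ = Q if v ∉ Q, and Q′ = (Q−v) ∪ P if v ∈ Q,*

*is valid for y in X−v. Consequently, if two removable nodes are not twins, each stays removable after the other is deleted.*

*Proof.* Lemma 4.2 gives y ∉ P. A valid set stays valid when a node outside it is deleted. This settles the claim for P, and for Q′ if v ∉ Q.

Let v ∈ Q and A, B ⊆ X−v−y. In the conditions (E1) and (E2) for y, we rewrite the terms containing v, using the validity of P:

- (A+v, B) ∈ N iff (A+p, B) ∈ N for some p ∈ P.
- For q ∈ Q−v, (A+v, B+q) ∈ N iff (A+p, B+q) ∈ N for some p ∈ P. The same holds with rows and columns interchanged.
- (A+v, B+v) ∈ N iff (A,B) ∈ N or (A+p, B+p′) ∈ N for some p, p′ ∈ P.

The rewritten conditions are exactly (E1) and (E2) for y and Q′. □

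## 5 Recovering causal structures from order-bounded sets of minors

### 5.1 Introduction of Algorithm 1

A set X is *reachable* if it arises from V by successively deleting nodes, each of which is removable in the current set. An *S-core* is a reachable set H ⊇ S in which no node outside S is removable. We obtain one by deleting removable nodes outside S, in any order, for as long as possible.

> **input:** Vertex set V, minor system N of order k
> **output:** The representation G of N, or "not DAG-representable"
>
> 1. Compute an ∅-core. If it is not empty, return "not DAG-representable".
> 2. Let G be the empty graph on V.
> 3. **foreach** ordered pair of distinct nodes a, b: compute an {a,b}-core H, and add a → b to G if a ≼_H b.
> 4. Return G.

**Algorithm 1:** Finding the representation of a minor system.

Passing to the core is necessary for k ≥ 1. For the chain a → b → c we have ({a,c},{a,b}) ∈ N but ({b,c},{a,b}) ∉ N. So a ≼ b holds only after c has been deleted.

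### 5.2 Proof of correctness

We first show that the choices made by the algorithm are irrelevant.

**Theorem 5.1.** *Let H and H′ be S-cores of a minor system N. Then there is a bijection from H to H′ which fixes S pointwise and maps N_H onto N_{H′}.*

*Proof.* We use induction on |V|. If no node outside S is removable in V, then H = H′ = V. Otherwise, let the deletion sequences leading to H and H′ begin with v and y, respectively.

1. If v = y, we apply the induction hypothesis to V−v.
2. If v and y are twins, their transposition is an automorphism which fixes S. It maps the second sequence to one beginning with v, so we are in case 1.
3. Otherwise V−v−y is reachable from both V−v and V−y, by Lemma 4.4. An S-core H″ of N_{V−v−y} is therefore an S-core of N_{V−v} and of N_{V−y}. By induction, both H and H′ are isomorphic to H″ under bijections fixing S. □

**Corollary 5.1.** *N is DAG-representable iff its ∅-cores are empty. In this case the reachable sets are exactly the sets which are ancestral in some faithful DAG.*

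*Proof.* By Lemma 4.1, deleting sinks shows that every ancestral set of a faithful DAG is reachable, including ∅. Conversely, a deletion sequence ending in ∅ defines a faithful DAG: a node v deleted from X receives the parents P_X(v). All sets of the sequence are ancestral in this DAG. By Theorem 5.1, if one sequence ends in ∅, then every sequence can be continued to ∅. □

The test in line 3 does not check whether b is removable. The following lemma shows that no such check is needed.

**Lemma 5.1.** *If N_X is DAG-representable and a ≼_X b, then some DAG faithful to N_X contains a → b.*

*Proof.* Let D be faithful to N_X. By Corollary 4.1 we may assume X = An({a,b}). It suffices to find a faithful DAG in which b is a sink, for then Lemma 4.2 lets us add a to the parents of b.

We shrink an ancestral set Y containing b while maintaining two properties:

- Every sink c ≠ b of D[Y] satisfies c ≼_Y b.
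- No node of X \ Y is a child of b.

Both hold for Y = X. If b is a sink of D[Y], then it is a sink of D and we are done. Otherwise let c be a sink of D[Y].

If b is not a parent of c, delete c from Y. Every new sink p is a parent of c, so p ≼_Y c ≼_Y b held before the deletion. By Lemma 4.3(a) the properties are maintained.

If b is a parent of c, then b ≼_Y c, so b and c are twins in Y. Interchange their labels in D[Y] and keep the parent sets outside Y. The result is faithful by Lemma 4.3(b) and Corollary 4.1. Now b has no child in Y, and by the second property it has none outside Y. □

**Theorem 5.2.** *Algorithm 1 is correct. For fixed k, deciding representability and constructing a faithful DAG takes time O(n^{2k+4}), and computing the representation takes time O(n^{2k+6}).*

*Proof.* Line 1 and the construction of a faithful DAG are covered by Corollary 5.1. Let N be representable and let H be the computed {a,b}-core.

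Suppose a ≼_H b. The set H is ancestral in some faithful DAG, so Lemma 5.1 and Corollary 4.1 give a faithful DAG containing a → b.

Conversely, let a → b be an edge of a faithful DAG. The set X = An(b) is reachable, and a ≼_X b by Lemmas 4.1 and 4.2. Continue deleting nodes until an {a,b}-core H′ ⊆ X is reached. Then a ≼_{H′} b, and Theorem 5.1 gives a ≼_H b.

Computing P_X(v) and checking its validity takes O(n^{2k+2}) lookups in N. One core requires O(n²) such tests, and we compute O(n²) cores. □

For comparison, the input table has Θ(n^{2k+2}) entries.

### 5.3 Forced ancestors and hidden variables

The representation tells us which direct effects are possible. Cores also tell us which causal relations are certain.

**Theorem 5.3.** *Let N be DAG-representable and a ∉ S. Some faithful DAG has a ∉ An(S) iff there is a set C ⊆ V \ S with a ∈ C and |C| ≤ k+2 such that a is removable in the (S ∪ C)-cores. For fixed k this can be decided in polynomial time.*

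*Proof.* If a is removable in such a core H, then H−a is reachable and contains S. It is ancestral in some faithful DAG, and there a ∉ An(S).

Conversely, let a ∉ An(S) in a faithful DAG. Deleting sinks outside An(S), we meet a reachable set X ⊇ S+a in which a is removable. Choose a smallest set X with these properties. Let C consist of a and those of its twins in X which lie outside S. A removable node outside S ∪ C could be deleted by Lemma 4.4, contrary to minimality. Hence X is an (S ∪ C)-core.

Suppose |C| ≥ k+3 and take w ∈ C−a. By Lemma 4.3(b), w is removable in X. We claim that P = C−a−w is valid for a in X−w. The "if" parts of (E1) and (E2) hold because P is a subset of the valid set P_X(a). For the "only if" parts, note that P contains at least k+1 twins of a. So in any row or column set, a can be replaced by a twin in P which is not yet present. The claim contradicts the minimality of X, and thus |C| ≤ k+2.

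By Theorem 5.1 it suffices to compute one core for each of the O(n^{k+1}) sets C. □

Line 1 of Algorithm 1 can detect hidden variables which no CI reveals. Four children of one hidden node satisfy no CI, but for k = 1 all their sets P_V(v) are empty and no node is removable. The core then locates the problem. We say that a DAG on V and further hidden nodes *explains* N if its minor system restricts to N on V. It *confines* the hidden nodes to X ⊆ V if X together with the hidden nodes is ancestral.

**Corollary 5.2.** *Suppose some DAG with hidden nodes explains N. The minimal sets to which an explaining DAG can confine its hidden nodes are exactly the ∅-cores, and they all have the same size.*

*Proof.* By Theorem 5.1 it suffices to show that the possible sets X are the reachable ones. If the hidden nodes are confined to X, the nodes of V \ X can be deleted one by one as sinks whose parents lie in V. So X is reachable by Lemma 4.1.

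If X is reachable, take any explaining DAG and declare all its nodes outside X hidden. Attach new copies of the nodes of V \ X as sinks, in the reverse order of deletion and with valid parent sets. By (E1) and (E2), the result explains N. □

### 5.4 Enumerating all faithful DAGs

Consider the following operations on a DAG D, where ≼ refers to N^k(D). Their conditions depend only on the ancestors of the two nodes involved.

- **Insertion.** If b ∉ An(a) and a ≼_Y b for Y = An({a,b}), add the edge a → b.
- **Deletion.** Undo an insertion.
- **Swap.** If x and y are twins in Y = An({x,y}), interchange their labels in D[Y] and keep the parent sets outside Y.

**Theorem 5.4.** *N^k(D) = N^k(D′) holds iff D can be transformed into D′ by these operations. In this case O(n³) operations suffice, at most n of which are swaps.*

*Proof.* The operations preserve N = N^k(D) by Lemma 4.2, Lemma 4.3(b) and Corollary 4.1.

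For the converse, let X be ancestral, let w be a sink of D[X], and let Q be valid for w in X. We can *reparent* w from pa(w) to Q by first inserting and then deleting edges, at most n in total. Indeed, all intermediate parent sets are valid by Lemma 4.2, and the relations p ≼_X w pass to An({p,w}) ⊆ X.

Next we show by induction that a node v which is removable in V can be made a sink by at most n reparentings and at most one swap. If v is not a sink, choose a sink y and put Q = pa(y).

1. Suppose v and y are twins in V, and let τ be their transposition. Then τ(D) is faithful and has the sink v. Swap v and y, and then reparent each node w outside An({v,y}), in topological order, to τ(pa(w)). This set is valid in the corresponding initial segment because τ(D) is faithful. We arrive at τ(D).
2. Otherwise v is removable in V−y by Lemma 4.4. By induction we make v a sink of D−y. These operations are also operations on D. If v ∉ Q, we are done. If v ∈ Q, then v ≼_V y, so y ≼_V v fails. Take P and Q′ from Lemma 4.4. Attaching first y with parents Q′ and then v with parents P to the current DAG on V−v−y gives a faithful DAG. In it y is a sink as well, so Q′ is valid for y in V. Reparenting y to Q′ makes v a sink.

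Finally, let v be a sink of D′. Make v a sink of D, reparent it to its parent set in D′, and continue with V−v. □

For k ≥ n−2 the operations must preserve the skeleton, so no insertion or deletion is possible. The theorem is thus a low-order counterpart of Chickering's characterization of Markov equivalence [2].

Every DAG admits O(n²) operations. A breadth-first search from the DAG of Theorem 5.2, which stores the DAGs already found, gives the following.

**Corollary 5.3.** *For fixed k the faithful DAGs can be enumerated without repetitions and with polynomial delay.*

## 6 Comparison with conditional independences

### 6.1 The edge maximal DAGs

For CIs of bounded order, every edge maximal faithful DAG has the skeleton of the representation [19, Theorem 6.3]. For minors this fails already in example (1), so the approach of [19] does not carry over.

**Theorem 6.1.** *For every k ≥ 1 and t ≥ 1 there is a representable system of order k on t(k+4) nodes whose edge maximal faithful DAGs have at least 2^t different skeletons. None of them is the skeleton of the representation.*

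*Proof.* Let D be the DAG (1) with z replaced by k common parents z₁, …, z_k of x and y. Since y is a sink, x ≼_V y. To show y ≼_V x, take a trek system for (A+y, B) with x ∉ A. Only the left path ending in y can contain x. If this path ends with x → y, drop its last edge. If it ends with z_i → y, replace this edge by z_i → x.

Otherwise the trek consists of y alone. If some z_i is unused, replace the trek by x ← z_i → y. If all are used, the other treks have the tops z₁, …, z_k, and there are two cases:

- No right path contains x. Then use the trek with left path x and right path x → y.
- Some right path is z_i → x. Then change it to z_i → y and use the trek consisting of x alone.

In each case we obtain a trek system for (A+x, B). So x and y are twins, and swapping them gives a faithful DAG with the edges u₁ → y and u₂ → y.

No faithful DAG has an edge from x or y into some u_i, as this would make u₁ and u₂ dependent. No faithful DAG has both u₁ → x and u₂ → y, as the minor ({u₁,u₂},{x,y}) vanishes. Hence no faithful DAG has both of these adjacencies, while the representation does. Now take t disjoint copies of D and swap in any subset of them. The resulting 2^t DAGs extend to edge maximal DAGs with different skeletons. □

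### 6.2 What the additional minors reveal

A parent of v is *private* if it is a source whose only child is v. A DAG is *instrumented* if every non-source has at least two private parents.

**Theorem 6.2.** *Let D be instrumented and k ≥ 1. The representation of N^k(D) contains a → b iff D contains this edge or k+1 internally disjoint directed paths from a to b.*

*Proof.* Suppose the paths exist, and let |C| + |C′| ≤ k. One of the paths has no inner node in C ∪ C′, and it can replace the edge a → b in any trek. By Theorem 2.1(3), adding this edge does not change N^k(D).

Conversely, let a → b be an edge of a faithful DAG D′. For a source w of D put s(w) = w, and otherwise let s(w) be a private parent of w in D. We choose s(a) ≠ b. Since s(a) is dependent on a, the edge a → b makes it dependent on b. So s(a) is an ancestor of b in D, and hence so is a.

This applies to all edges of D′. Therefore X = An_D(b) is ancestral in D′ and b is a sink of D′[X]. It follows that a ≼_X b.

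Assume that D has neither the edge nor the paths. By Menger's theorem, some set C of at most k inner nodes of directed paths from a to b meets all these paths. As every node of C has two private parents, we can choose the nodes s(w) for w ∈ C+a to be distinct. Let B ⊆ X be their set.

The paths from s(w) to w show that (C+a, B) ∈ N^k(D). On the other hand, B consists of sources, so every trek from C+b to B has its top in B, and its left path meets C. Hence (C+b, B) ∉ N^k(D), which contradicts a ≼_X b. □

**Corollary 6.1.** *Let D be instrumented and k ≥ 1. If no two nodes are joined by k+1 internally disjoint directed paths of length at least two, then D is the only DAG faithful to N^k(D).*

*Proof.* By Theorem 6.2, every faithful DAG is a subgraph of D. If one of them lacks the edge a → b, then by Lemma 4.2 the DAG D without this edge is faithful too. The node a is not a private parent, since it would become isolated. So the smaller DAG is instrumented, and Theorem 6.2 applied to it yields k+1 paths of the excluded kind. □

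For example, let r ≥ 2 and take the edges

a_i → m, z_i → m, z_i → b_j, m → b_j (1 ≤ i, j ≤ r),

together with two private parents for each b_j. This DAG has n = 5r+1 nodes, and by Corollary 6.1 its minors of size at most two determine it uniquely.

Now add any subset of the r² edges a_i → b_j. The ancestral sets do not change. In the moral graph of an ancestral set, each new edge joins two nodes which already had the r+1 common neighbors m, z₁, …, z_r. So all 2^{r²} resulting DAGs have the same CIs of order at most r.

### 6.3 The dependence on k

Whether two DAGs have the same CIs up to order k can be decided in polynomial time even if k is part of the input. One computes Kocaoglu's closure graphs by means of minimum d-separators [18] and compares their skeletons and unshielded colliders [8, Corollary 3.13 and Theorem 3.14]. For minors the situation is different. The set system in the following proof is the known one for small circuits in transversal matroids [10].

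**Theorem 6.3.** *Given D, D′ and k, deciding whether N^k(D) ≠ N^k(D′) is NP-complete, and W[1]-hard with respect to k.*

*Proof.* A distinguishing minor is a certificate, since Theorem 2.1(2) can be checked by a maximum flow computation.

We reduce from the question whether a graph Γ has a clique of size t ≥ 4. Put k+1 = t(t−1)/2. Let U be the set of edges of Γ, and let M consist of the vertices of Γ and k−t extra nodes. In D, each u ∈ U points to its two endpoints and to all extra nodes. A set Z of k+1 further sources points to all of M, and a sink b has the parents M ∪ Z. In D′ the sink b has the parents M ∪ Z ∪ U.

Call F ⊆ U *deficient* if |F| ≤ k+1 and F has fewer than |F| children in D. If such an F covers s vertices of Γ, then s+k−t < |F|. This means s ≤ t and |F| − s ≥ t(t−1)/2 − t. Since |F| ≤ s(s−1)/2, the deficient sets are exactly the edge sets of the cliques of size t.

Suppose F is deficient, and let C be the set of its k children. The minor (C+b, F) vanishes in D by Theorem 2.1(3). For u ∈ F, Hall's theorem matches F−u onto C. Together with the edge u → b, this shows that the minor does not vanish in D′.

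Now suppose there is no deficient set. We claim that in D−b the following holds for every u ∈ U: if a minor (A+u, B) of size at most k+1 does not vanish, then neither does (A+p, B) for some p ∈ M ∪ Z. By (E1) and (E2), the claim implies N^k(D) = N^k(D′).

Take a trek system for (A+u, B). One trek has the top u, so some z₀ ∈ Z is unused. Let F be the set of tops in U whose left paths end in M, and let M_F be the set of these ends. By Hall's theorem F+u can be matched into M. Using an augmenting path, we match it onto M_F + m for some m ∉ M_F. Take this matching as the new left paths of the treks with tops in F+u. Three cases remain.

1. If m ∉ A, we take p = m.
2. If m ∈ A and the old left path to m is z → m with z ∈ Z, we shorten it to z and take p = z.
3. Otherwise the old trek consists of m alone. We replace it by the trek with left path z₀ and right path z₀ → m, and take p = z₀.

In each case we have a trek system for (A+p, B). □

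## 7 Discussion

The representation remains computable in polynomial time when the CIs of bounded order are replaced by all minors of bounded size. The faithful DAGs no longer lie below a single Markov equivalence class, and the uniqueness of cores takes over the role of this fact.

Our results presuppose a linear model and exact knowledge of the generically vanishing minors. It remains to be examined how much of the gain in Section 6.2 survives when the minors are tested on finite samples. Two algorithmic questions are open as well. Our enumeration stores all DAGs found so far, and we do not know whether polynomial space suffices for polynomial delay. Moreover, we determine the possible edges and the forced ancestral relations, but not the edges which belong to *every* faithful DAG.
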